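# LINEAR AND DOUBLY EXPONENTIAL CONVERGENCE OF PRIMAL-DUAL POLICY GRADIENT FOR CONSTRAINED REINFORCEMENT LEARNING WITH SOFTMAX POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study constrained Markov decision processes (CMDPs) solved by unregularized softmax policy gradient on the Lagrangian. The primal-dual policy gradient method (PD-PG) was claimed to reach accuracy $\epsilon$ at its best iterate within $\mathcal O(\epsilon^{-2})$ iterations. We keep its update direction, its oracle and its two assumptions, and change the rules for the multiplier and the scalar step-size. The last iterate then reaches accuracy $\epsilon$ within $\mathcal O(T_0+|\mathcal S|\sqrt{|\mathcal A|}\log(1/\epsilon))$ iterations. If the optimal policy is unique, which holds for almost every reward, $\mathcal O(T_1+\log\log(1/\epsilon))$ iterations suffice. The additive terms $T_0,T_1$ depend on the CMDP but not on $\epsilon$. Both results allow randomized optimal policies and any number of possibly degenerate constraints. A model-free version needs $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories and logarithmically many updates. The main step shows that the iterates could stall at a suboptimal value only if the gradient aligned with the logits, and that softmax geometry forbids this alignment.

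## 1 INTRODUCTION

In constrained reinforcement learning (RL), an agent maximizes reward while keeping several costs below given limits (Altman, 1999). The simplest policy search method for this task moves softmax logits along the ordinary gradient of the Lagrangian.

The paper *Convergence Rate of Primal-Dual Approach to Constrained Reinforcement Learning with Softmax Policy*, cited below as [PD], studies this method. Its main result (Theorem 2) states the iteration complexity

$$\mathcal O\left(\left\|\frac{d^{\rho_0}_{\pi_\star}}{\rho_0}\right\|_\infty^2\frac{|\mathcal S|\log|\mathcal A|}{c_\star(1-\gamma)^4\epsilon^2}\right),\tag{1}$$

where $c_\star$ is the smallest probability given to an optimal action during the run. The reward bound and the cost bounds may hold at different iterates. The proof presumes a deterministic optimal policy, which a CMDP need not have, and it derives $c_\star>0$ from a convergence theorem for unconstrained problems.

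This leaves two questions. Can the vanilla softmax gradient solve every CMDP that satisfies the assumptions of [PD]? How fast can it do so? We address both without using the results of [PD].

### 1.1 MAIN CONTRIBUTIONS

**Constrained RL with Exact Policy Gradient.** All our updates have the form
$$\theta_{t+1}=\theta_t+\alpha_t\nabla_\theta\mathcal L(\pi_{\theta_t},\lambda_t),$$
with a scalar $\alpha_t\ge0$ and a multiplier $\lambda_t\succeq0$. Both are computed from values and gradients at the current policy.

- Proposition 2 replaces the claim $c_\star>0$. After a burn-in, the occupancy measure of the iterate is entrywise at least one third of an optimal one.
- Theorem 1 gives linear last-iterate convergence. After the burn-in, the contraction factor depends only on $|\mathcal S|$ and $|\mathcal A|$.
- Theorem 2 gives error $\mathcal O(2^{-2^T})$ after $4T+1$ iterations when the optimal policy is unique.

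**Model-Free Constrained RL.** Theorem 3 retains the $\epsilon^{-2}$ sample order of [PD, Theorem 4] up to logarithms. It controls the last iterate and uses $\mathcal O(\log(1/\epsilon))$ updates.

### 1.2 RELATED WORK

**Constrained RL with Exact Policy Gradient.** Table 1 lists the closest guarantees; Lu et al. (2026) give a recent comparison. The fastest rates there are linear and use other policy updates. We know of no earlier superlinear rate for policy gradient in CMDPs. Without constraints, normalized softmax gradient converges linearly (Mei et al., 2021), and policy mirror descent can converge superlinearly (Xiao, 2022).

| Algorithm | Policy update | Iterate | Iteration complexity |
|---|---|---|---|
| PD-PG [PD] | vanilla softmax | best | $\epsilon^{-2}$ (claimed) |
| NPG-PD (Ding et al., 2020) | natural | average | $\epsilon^{-2}$ |
| C-PG (Montenegro et al., 2024) | vanilla, gradient domination assumed | last | $\epsilon^{-2}$ |
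| Dual descent (Lu et al., 2026) | natural, with entropy | last | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Cutting plane (Gladin et al., 2023) | natural, with entropy | last | $\frac m{1-\gamma}\log^2\frac1\epsilon$ |
| OPG-PD (Ding et al., 2023) | projected, optimistic | last | $K\log\frac1\epsilon$, $K$ instance-dependent |
| **Theorem 1** | vanilla softmax | last | $T_0+\lvert\mathcal S\rvert\sqrt{\lvert\mathcal A\rvert}\log\frac1\epsilon$ |
| **Theorem 2** (unique optimum) | vanilla softmax | last | $T_1+\log\log\frac1\epsilon$ |

Table 1: Guarantees with exact information.

**Techniques.** Linearized subproblems for the multipliers appear in exact-penalty trust-region methods (Fletcher, 1987), in CPO (Achiam et al., 2017) and in Mestres et al. (2025). Our global argument adapts the Euler-identity and alignment reasoning developed for homogeneous networks (Lyu & Li, 2020; Ji & Telgarsky, 2020). Finishing after support identification is an interior-point idea (Ye, 1992), and our last stage is of Gauss–Newton type (Burke & Ferris, 1995). Determinantal formulas for occupancy measures appear in Müller & Montúfar (2022).

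**Model-Free Constrained RL.** As in [PD], we use trajectories of geometric length (Paternain, 2018).

## 2 PRELIMINARIES

**Constrained Reinforcement Learning.** The CMDP has $S=|\mathcal S|$ states, $k=|\mathcal A|\ge2$ actions, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. The reward $r$ and the costs $c_1,\dots,c_m$ take values in $[-1,1]$. Put $n=Sk$.

The occupancy measures $x_\pi(s,a)=\sum_{t\ge0}\gamma^t\mathbb P_\pi(s_t=s,a_t=a)$ form the polytope
$$X=\Big\{x\succeq0:\ \sum_ax(s,a)=\rho_0(s)+\gamma\sum_{s',a'}\mathbb P(s|s',a')x(s',a')\ \text{ for all }s\Big\}.$$
We maximize $J(\pi)=\langle r,x_\pi\rangle$ subject to $C_i(\pi)=\langle c_i,x_\pi\rangle\le b_i$ for all $i$. The optimal value is $J_\star$. Both assumptions below are those of [PD].

**Assumption 1** (Slater Condition). *Some policy satisfies $C_i\le b_i-\iota$ for all $i$, where $\iota>0$.*

**Assumption 2** (Sufficient Exploration). *$\rho_{\min}:=\min_s\rho_0(s)>0$.*

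Under Assumption 2, the map $\pi\mapsto x_\pi$ is a Lipschitz bijection onto $X$ with Lipschitz inverse.

**Strong Duality.** Fix $\beta\ge4/((1-\gamma)\iota)$ and $\Lambda=[0,\beta]^m$. Define
$$\mathcal L(x,\lambda)=\langle r,x\rangle+\sum_i\lambda_i(b_i-\langle c_i,x\rangle),\qquad F(x)=\min_{\lambda\in\Lambda}\mathcal L(x,\lambda),\qquad \mathcal E(\pi)=J_\star-F(x_\pi).$$
By linear programming duality, every optimal multiplier satisfies $\mathcal L(\cdot,\lambda_\star)\le J_\star$ on $X$. Evaluating at the Slater policy gives $\|\lambda_\star\|_1\le\beta/2$. Hence $J-J_\star\le\frac\beta2\sum_i\{C_i-b_i\}_+$ for every policy, and so
$$|J_\star-J(\pi)|\le\mathcal E(\pi),\qquad \sum_i\{C_i(\pi)-b_i\}_+\le\frac2\beta\,\mathcal E(\pi).\tag{2}$$
In particular, the maximizers of $F$ are exactly the optimal occupancy measures.

**Policy Gradient with Softmax Policy.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $x_\theta=x_{\pi_\theta}$. Let $A_\pi(\lambda)$ be the advantage function of $\pi$ for the reward $r-\sum_i\lambda_ic_i$. Products and ratios of arrays are entrywise, and $\|\cdot\|$ is the Euclidean norm. We use the performance difference lemma and the softmax gradient formula.

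**Proposition 1** (Kakade & Langford, 2002; Agarwal et al., 2021). *For every policy $\pi$ and every $y\in X$,*
$$\mathcal L(y,\lambda)-\mathcal L(x_\pi,\lambda)=\langle y,A_\pi(\lambda)\rangle,\qquad g_\theta(\lambda):=\nabla_\theta\mathcal L(x_\theta,\lambda)=x_\theta A_{\pi_\theta}(\lambda).\tag{3}$$
*In each state, the entries of $g_\theta(\lambda)$ sum to zero.*

Put $B=1+m\beta$ and $G=2B/(1-\gamma)^2$. Then $\mathcal E\le G$, and $\|g_\theta(\lambda)\|\le G$ for $\lambda\in\Lambda$.

## 3 PRIMAL-DUAL POLICY GRADIENT METHOD

Given a radius $\delta$ and a step-size cap $\eta$, let
$$H(g)=\max_{\|u\|\le\delta}\Big\{\langle g,u\rangle-\frac{\|u\|^2}{2\eta}\Big\}.$$
The operation $\mathrm{Step}(\theta,\delta)$ returns $\theta+u$, where
$$\lambda\in\arg\min_{\lambda'\in\Lambda}\big\{\mathcal L(x_\theta,\lambda')+H(g_\theta(\lambda'))\big\},\qquad u=\min\Big\{\eta,\frac\delta{\|g_\theta(\lambda)\|}\Big\}\,g_\theta(\lambda).\tag{4}$$
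This convex problem has $m$ variables and needs no further policy evaluation. Since $u=\nabla H(g_\theta(\lambda))$, its optimality condition is
$$\lambda_i=\mathrm{Proj}_{[0,\beta]}\big(\lambda_i+\eta\,(C_i+\langle\nabla_\theta C_i,u\rangle-b_i)\big).\tag{5}$$
Thus $\lambda$ is a fixed point of the projected dual step, with each cost replaced by its linear prediction after the primal step.

Let $\ell=3\sqrt S$.

---
**Algorithm 1** Predictive PD-PG

**Initialization**: budget $T\ge1$, cap $\eta\ge4^T$, $\theta_0=0$.

1. Apply Step $T$ times with radius $1/(30n^4)$.
2. Apply Step $T$ times with radius $1/(2\ell)$.
3. For $j=0,\dots,T-1$, apply Step with radius $2^{-2^j}/\ell$.

**Output**: the last policy $\pi_{3T}$.

---

Write $\pi_t=\pi_{\theta_t}$ and $x_t=x_{\theta_t}$. Define
$$\chi=\max_{T\le t<2T}\ \min_{x_\star\text{ optimal}}\|x_\star/x_t\|.$$
All occupancy measures have the same total mass, so $\chi\ge1$.

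**Proposition 2.** *Under Assumptions 1–2, there is $T_0$, depending only on the CMDP and $\beta$, with the following property. If $T\ge T_0$ and $T\le t<2T$, then $x_\star\preceq3x_t$ for some optimal $x_\star$. In particular, $\chi\le3\sqrt n$.*

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 satisfies, for every $T\ge1$,*
$$\mathcal E(\pi_{3T})\le3G\exp\Big(-\frac T{13\sqrt{|\mathcal S|}\,\chi}\Big).\tag{6}$$
*For every $T\ge T_0$, it satisfies*
$$\mathcal E(\pi_{3T})\le3G\exp\Big(-\frac T{39|\mathcal S|\sqrt{|\mathcal A|}}\Big).\tag{7}$$

**Remark 1.** Suppose that a deterministic optimal policy exists, and let $c_\star$ bound from below the probabilities of its actions along our run. Then $\chi\le\sqrt S\,\|d^{\rho_0}_{\pi_\star}/\rho_0\|_\infty/((1-\gamma)c_\star)$. With no burn-in, (6) gives the complexity
$$\mathcal O\left(\left\|\frac{d^{\rho_0}_{\pi_\star}}{\rho_0}\right\|_\infty\frac{|\mathcal S|}{c_\star(1-\gamma)}\log\frac G\epsilon\right).$$
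This improves (1) in the accuracy, the horizon and the mismatch coefficient.

One long gradient step accelerates the method further. Its multiplier is chosen so that the step preserves the ratios between the probabilities of optimal actions.

---
**Algorithm 2** Predictive PD-PG with a Long Step

1. Run Algorithm 1 with $\eta\ge e^{2^T}$. Let $\theta=\theta_{3T}$ and $\widehat{\mathcal K}=\{(s,a):\pi_\theta(a|s)\ge1/T\}$.
2. Solve the linear program that maximizes $\kappa\le1$ over $\lambda\in\Lambda$ and $p\in\mathbb R^{\mathcal S}$, subject to
$$g_\theta(\lambda)(s,a)=p_s\ \text{ on }\widehat{\mathcal K},\qquad g_\theta(\lambda)(s,a)\le p_s-\kappa\ \text{ off }\widehat{\mathcal K}.$$
3. If it has a solution with $\kappa>0$, set $\theta_{3T+1}=\theta+(2^T/\kappa)g_\theta(\lambda)$. Otherwise set $\theta_{3T+1}=\theta$.
4. Repeat stage 3 of Algorithm 1, and output $\pi_{4T+1}$.

---

**Theorem 2.** *Let Assumptions 1–2 hold, and let the optimal policy be unique. There is $T_1$, depending only on the CMDP and $\beta$, such that Algorithm 2 satisfies*
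$$\mathcal E(\pi_{4T+1})\le2G\cdot2^{-2^T}\qquad\text{for all }T\ge T_1.\tag{8}$$

**Remark 2.** Uniqueness fails only if $r$ is orthogonal to the difference of two vertices of the feasible polytope. Such rewards form a null set. The optimal policy may be randomized, and the optimal multiplier need not be unique.

If the unique optimal policy is deterministic, replacing $2^T$ by $L$ in line 3 gives error $\mathcal O(e^{-L})$ immediately after that step (see Appendix D). In that case $3T_1+1$ iterations reach any accuracy.

**Remark 3.** The original PD-PG admits no such last-iterate theorem, because of the familiar primal-dual oscillation (see Ding et al., 2023). Take one state, two actions, $r=c_1=(1,0)$ and $b_1=p/(1-\gamma)$ with $0<p<1$. Let $z$ be the logit difference, $q=1/(1+e^{-z})$ and $h=\eta/(1-\gamma)$. PD-PG with constant step-size $\eta$ is the map
$$z^+=z+2hq(1-q)(1-\lambda),\qquad\lambda^+=\{\lambda+h(q-p)\}_+.$$
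The optimum is $q=p$. If $q_t\to p$, then $\lambda_t\to1$. The fixed point $(z_\star,1)$ is repelling, with eigenvalues $1\pm\mathrm i\sqrt2hp(1-p)$, so the orbit would have to hit it exactly. Any preimage satisfies $z-z_\star+2h^2q(1-q)(q-p)=0$, which forces $(z,\lambda)=(z_\star,1)$. Since $\lambda_0=0$, the policies fail to converge to the optimum for every $\eta>0$.

## 4 PRIMAL-DUAL METHOD FOR MODEL-FREE CONSTRAINED RL

### 4.1 UNBIASED ESTIMATORS

Draw $\tau$ with $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$, and follow $\pi_\theta$ from $s_0\sim\rho_0$ until time $\tau$. For $f\in\{r,c_1,\dots,c_m\}$, the quantities
$$\frac{f(s_\tau,a_\tau)}{1-\gamma},\qquad\frac{f(s_\tau,a_\tau)}{1-\gamma}\sum_{j=0}^\tau\nabla_\theta\log\pi_\theta(a_j|s_j)\tag{9}$$
are unbiased for $\langle f,x_\theta\rangle$ and its gradient. The model-free algorithm is Algorithm 1 with each value and gradient in (4) replaced by an average of (9) over $N$ fresh trajectories.

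### 4.2 CONVERGENCE RATE

**Theorem 3.** *Under Assumptions 1–2, there is $\epsilon_0>0$, depending only on the CMDP and $\beta$, such that the following holds for $\epsilon\le\epsilon_0$. With*
$$T=\Big\lceil39|\mathcal S|\sqrt{|\mathcal A|}\log\frac{8G}\epsilon\Big\rceil,\qquad N=\Big\lceil\frac{(48TB)^2}{(1-\gamma)^3\epsilon^2}\Big\rceil,$$
*the model-free algorithm satisfies $\mathbb E[\mathcal E(\pi_{3T})]\le\epsilon$. It uses $3TN=\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ trajectories.*

### 4.3 COMMENT ON (GLADIN ET AL., 2023): A TRADE-OFF

As $\epsilon\to0$, Theorems 1–2 need fewer gradient evaluations than the cutting-plane bound. They also use no Fisher matrix, entropy term or ergodicity assumption. However, that bound is fully explicit, while we prove only that $T_0$, $T_1$ and $\epsilon_0$ exist. The burn-in may be very long, as it is for constant-step softmax gradient (Li et al., 2021). Our counts assume real arithmetic and exact solutions of the convex subproblems.

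## 5 CONCLUSION

With predicted multipliers and scalar step-sizes, the vanilla softmax gradient converges linearly on every CMDP that satisfies the assumptions of [PD]. It converges doubly exponentially when the optimal policy is unique. Bounding the burn-in and removing uniqueness from Theorem 2 remain open.

## A NOTATIONS

An array on $\mathcal S\times\mathcal A$ is *centered* if its entries sum to zero in each state. Gradients, their estimates and all iterates $\theta_t$ are centered.

The hyperplanes $\langle c_i,x\rangle=b_i$ cut $X$ into finitely many polytopes, and $F$ is affine on each. Let $\mathcal V$ be the finite set of their vertices. Every $y\in X$ has a representation as a convex combination
$$y=\sum_v\mu_vv,\qquad F(y)=\sum_v\mu_vF(v),\tag{10}$$
over a subset of $\mathcal V$, with all $\mu_v>0$. Let $\omega$ be the smallest positive value of $J_\star-F(v)$ on $\mathcal V$, or $1$ if there is none. Finally, define
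$$\Phi_\delta(\theta)=\min_{\lambda\in\Lambda}\{\mathcal L(x_\theta,\lambda)+\delta\|g_\theta(\lambda)\|\}.$$
This quantity is nondecreasing in $\delta$ and is at most $F(x_\theta)+G\delta$.

## B PRELIMINARIES AND AUXILIARY LEMMAS

### B.1 THE LINEARIZED OCCUPANCY MEASURE

**Lemma 1.** *Let $u$ be centered with $\|u\|\le\delta\le1/(2\ell)$. Put $\zeta=\sqrt{2S}\,\delta\le1/4$ and $y=x_\theta+Dx_\theta[u]$, where $D$ denotes the derivative in $\theta$. Then*
$$y\in X,\qquad|y-x_\theta|\preceq\zeta x_\theta,\qquad F(y)\le\Phi_{\ell\delta^2}(\theta+u).$$

*Proof.* Let $P_\pi$ be the state transition matrix. Row $s$ of $I-\gamma P_\pi$ is a linear function of $\pi(\cdot|s)$. In Cramer's formula for the occupancy of state $s$, the cofactors omit row $s$. Hence $\det(I-\gamma P_\pi)$ and $\det(I-\gamma P_\pi)x_\pi(s,a)$ are both multilinear in the rows of $\pi$. Expanding over deterministic policies $f$ gives
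$$x_\theta=\frac{\sum_f\det(I-\gamma P_f)\,e^{U_f(\theta)}\,x_f}{\sum_f\det(I-\gamma P_f)\,e^{U_f(\theta)}},\qquad U_f(\theta)=\sum_s\theta(s,f(s)).$$
The determinants are positive. Each entry of $z:=D\log x_\theta[u]$ is therefore a difference of two averages of the numbers $U_f(u)$. Thus
$$|z(s,a)|\le\sum_{s'}\big(\max_{a'}u(s',a')-\min_{a'}u(s',a')\big)\le\zeta.$$
The point $y=x_\theta(1+z)$ is positive and satisfies the equations defining $X$. This proves the first two claims. Integrating the same bound gives $x_\theta/x'\preceq e^\zeta$, where $x'=x_{\theta+u}$.

By the softmax form, there are state constants $m_s$ and $K_s>0$ with
$$z(s,a)=u(s,a)+m_s,\qquad (x_\theta/x')(s,a)=K_se^{-z(s,a)}.$$
Hence $(y/x')(s,a)=\psi_s(z(s,a))$, where $\psi_s(z)=K_s(1+z)e^{-z}$. On the interval spanned by $z(s,\cdot)$ we have $|\psi_s'(z)|=|z|K_se^{-z}\le\zeta e^\zeta$. This interval contains $m_s$, because $u$ is centered.

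The array $w(s,a)=(y/x')(s,a)-\psi_s(m_s)$ therefore satisfies $\|w\|\le\zeta e^\zeta\|u\|\le\ell\delta^2$. Gradients are centered, so (3) gives, for every $\lambda\in\Lambda$,
$$F(y)\le\mathcal L(y,\lambda)=\mathcal L(x',\lambda)+\langle w,g_{\theta+u}(\lambda)\rangle\le\mathcal L(x',\lambda)+\ell\delta^2\|g_{\theta+u}(\lambda)\|.\qquad\square$$

### B.2 BASIC FACTS

Consider a step $\theta_{t+1}=\theta_t+u_t$, with $u_t$ centered, $\|u_t\|\le\delta_t\le1/(2\ell)$ and $\lambda_t\in\Lambda$. Write
$$y_{t+1}=x_t+Dx_{\theta_t}[u_t],\quad L_t=\mathcal L(x_t,\lambda_t),\quad A_t=A_{\pi_t}(\lambda_t),\quad g_t=x_tA_t.$$
We say that the step has *error* $e_t\ge0$ if
$$F(y_{t+1})\ge L_t+\delta_t\|g_t\|-e_t.\tag{11}$$

For the step (4), condition (5) says that $\lambda_t$ minimizes $\mathcal L(y_{t+1},\cdot)$ on $\Lambda$. Hence $F(y_{t+1})=L_t+\langle g_t,u_t\rangle$. Moreover,
$$\langle g_t,u_t\rangle=\min\{\eta\|g_t\|^2,\delta_t\|g_t\|\}\ge\delta_t\|g_t\|-\frac{\delta_t^2}{4\eta}.$$
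So (4) has error $1/(3\eta)$.

Lemma 1 gives $F(y_t)\le L_t+\ell\delta_{t-1}^2\|g_t\|$ for $t\ge1$. With (11), this yields
$$F(y_{t+1})-F(y_t)\ge(\delta_t-\ell\delta_{t-1}^2)\|g_t\|-e_t.\tag{12}$$
Every optimal $x_\star$ satisfies $\mathcal L(x_\star,\lambda_t)\ge J_\star$, so (3) also gives
$$J_\star-L_t\le\langle x_\star,A_t\rangle=\langle x_\star/x_t,g_t\rangle.\tag{13}$$

**Lemma 2.** *Run stage 3 from any $\theta$, with total error $\bar e$. The final occupancy measure $x$ satisfies*
$$F(x)\ge\Phi_{1/(2\ell)}(\theta)-\bar e-G\,2^{-2^T}.$$

*Proof.* Index the stage by $j$. The radii $\delta_j=2^{-2^j}/\ell$ satisfy $\delta_0=1/(2\ell)$ and $\delta_{j+1}=\ell\delta_j^2$. By Lemma 1 and (11),
$$\Phi_{\delta_{j+1}}(\theta_{j+1})\ge F(y_{j+1})\ge\Phi_{\delta_j}(\theta_j)-e_j.$$
Sum over $j$ and use $\Phi_{\delta_T}(\theta_T)\le F(x)+G\delta_T$. $\square$

## C PROOF OF THEOREM 1

### C.1 GLOBAL CONVERGENCE

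**Lemma 3.** *Every infinite sequence of steps from $\theta_0=0$, with radius $\delta=1/(30n^4)$ and error zero, satisfies $F(y_t)\to J_\star$.*

*Proof.* Put $\sigma=3n\delta=1/(10n^3)$, so that $\ell\delta\le\sigma$. We always have $F(y_{t+1})\le\mathcal L(y_{t+1},\lambda_t)\le L_t+\delta\|g_t\|$. Thus (11) and (12) give
$$F(y_{t+1})=\mathcal L(y_{t+1},\lambda_t)=L_t+\delta\|g_t\|,\qquad F(y_{t+1})-F(y_t)\ge(1-\sigma)\delta\|g_t\|.\tag{14}$$
Hence $F(y_t)$ increases to a limit $F_\infty$, $g_t\to0$, and $L_t\to F_\infty$.

Suppose that $F_\infty<J_\star$, and put $R_t=F_\infty-F(y_t)$. Below, $t$ is large. The constants $c>0$ and those in $\mathcal O(\cdot)$ are independent of $t$, and $i$ ranges over state-action pairs.

**Step 1: $R_t$ decays at most exponentially.** By (13), some pair $i^+=i^+(t)$ has $A_t(i^+)\ge c$. Define
$$d_t(s,a)=\max_{a'}\theta_t(s,a')-\theta_t(s,a),\qquad M_t=\max_id_t(i)\le\sqrt2\|\theta_t\|\le\sqrt2\delta t.$$
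By Assumption 2,
$$\frac{\rho_{\min}}k\,e^{-d_t(i)}\le x_t(i)\le\frac{e^{-d_t(i)}}{1-\gamma}.\tag{15}$$
Therefore $\|g_t\|\ge ce^{-M_t}$, which forces $M_t\to\infty$. By (14), $R_t\ge(1-\sigma)\delta\|g_t\|>0$. So $\varphi_t:=\log(1/R_t)$ increases to infinity and satisfies
$$\varphi_t\le\sqrt2\delta t+\mathcal O(1).\tag{16}$$

**Step 2: the gradient is not aligned with the logits.** We drop the index $t$ and claim that
$$\|\theta-zg\|_\infty>\frac M{2k}\qquad\text{for every }z\ge0.$$
Suppose this fails for some $z$. Since $\theta$ is centered and $d$ vanishes at some action of each state,
$$\theta(s,a)=\frac1k\sum_{a'}d(s,a')-d(s,a)\le\Big(1-\frac1k\Big)M-d(s,a).\tag{17}$$
Choose $i^-$ with $d(i^-)=M$. By (17), $zg(i^-)\le-M/(2k)$ and $zg(i^+)\le M$. Hence
$$g(i^+)/|g(i^-)|\le2k.$$
On the other hand, $g(i^+)>0$ gives $\theta(i^+)\ge-M/(2k)$. Then (17) gives $d(i^+)\le M-M/(2k)$. Advantages are bounded and $A(i^+)\ge c$, so (15) yields
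$$g(i^+)/|g(i^-)|\ge ce^{M/(2k)}.$$
The two bounds conflict for large $M$, which proves the claim.

In each state, $\theta$ has mean zero and range at most $M$, so $\|\theta\|\le\sqrt nM/2$. The distance from $\theta$ to the ray through $g$ is therefore at least $\|\theta\|/(k\sqrt n)\ge n^{-3/2}\|\theta\|$. Consequently,
$$\langle\theta,g\rangle\le\sqrt{1-n^{-3}}\,\|\theta\|\|g\|\le(1-5\sigma)\|\theta\|\|g\|.\tag{18}$$

**Step 3: an approximate Euler identity.** Represent $y=y_{t+1}$ as in (10). We have $\mathcal L(\cdot,\lambda_t)\ge F$, with equality at $y$ by (14). So equality holds at every vertex used, and (3) gives $\langle v,A\rangle=F(v)-L_t$. Since $y\preceq2x$,
$$\sum_v\mu_v|F(v)-L_t|\le\langle y,|A|\rangle=\mathcal O(\|g\|).$$
The set $\mathcal V$ is finite and $L_t\to F_\infty$. Hence $\mu_v=\mathcal O(\|g\|)$ whenever $F(v)\ne F_\infty$. The remaining vertices then carry weight at least $1/2$, so $|F_\infty-L_t|=\mathcal O(\|g\|)$.

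The arrays $\theta$ and $\log x$ differ by a constant in each state. Lemma 1 and (15) therefore give
$$\langle\theta,g\rangle=\sum_ix_iA_i\log x_i\ge\sum_iy_iA_i\log x_i-\zeta(M+\mathcal O(1))\|g\|_1.\tag{19}$$
Here $\zeta M\|g\|_1\le2\sqrt{Sn}\,\delta\|\theta\|\|g\|\le\sigma\|\theta\|\|g\|$. Next,
$$\sum_iy_iA_i\log x_i=\sum_v(F(v)-L_t)\mu_v\log\mu_v-\sum_{v,i}v_ig_i\frac{\mu_v}{x_i}\log\frac{\mu_v}{x_i}.$$
If $v_i>0$, then $\mu_v/x_i\le2/v_i$. The function $z\log z$ is bounded on bounded subsets of $(0,\infty)$, so the last sum is $\mathcal O(\|g\|)$.

In the first sum, replacing $L_t$ by $F_\infty$ costs $\mathcal O(\|g\|)$. Only vertices with $F(v)\ne F_\infty$ then contribute. For these, $\mu_v/\|g\|$ is bounded, so $\mu_v\log\mu_v=\mu_v\log\|g\|+\mathcal O(\|g\|)$. Thus
$$\sum_iy_iA_i\log x_i=R_{t+1}\log\frac1{\|g\|}+\mathcal O(\|g\|)\ge R_{t+1}\varphi_{t+1}-\mathcal O(\|g\|),\tag{20}$$
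where the inequality uses $R\log(\|g\|/R)\le\|g\|$.

Combining (18)–(20) with $\|\theta_t\|\le\delta t$ gives
$$R_{t+1}\varphi_{t+1}\le\big((1-4\sigma)\delta t+\mathcal O(1)\big)\|g_t\|\le(1-3\sigma)\delta t\|g_t\|.\tag{21}$$

**Step 4: the contradiction.** By (14) and (21),
$$\frac{R_t}{R_{t+1}}\ge1+\frac{1-\sigma}{1-3\sigma}\cdot\frac{\varphi_{t+1}}t\ge1+z_t,\qquad z_t:=(1+2\sigma)\frac{\varphi_t}t.$$
By (16), $z_t\le2\delta$, so $\log(1+z_t)\ge(1-\delta)z_t$. Since $(1-\delta)(1+2\sigma)\ge1+\sigma$, we obtain
$$\varphi_{t+1}\ge\Big(1+\frac{1+\sigma}t\Big)\varphi_t.$$
Hence $\varphi_t\ge ct^{1+\sigma}$, contradicting (16). $\square$

### C.2 PROOF OF PROPOSITION 2

We prove a version that tolerates errors.

**Lemma 4.** *There are $T_0$ and $e_0>0$, depending only on the CMDP and $\beta$, with the following property. Consider any run from $\theta_0=0$ with the radii of Algorithm 1, with $T\ge T_0$ and total error $\bar e\le e_0$. Then the conclusion of Proposition 2 holds.*

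*Proof.* We claim that some integer $j$ has this property: every run of $j$ steps from $0$, with radius $1/(30n^4)$ and errors $1/j$, has $F(y_t)>J_\star-\omega/4$ for some $t\le j$.

If not, take a counterexample for each $j$. The pairs $(u_t,\lambda_t)$ lie in a compact set, so they converge for every $t$ along a diagonal subsequence. Both sides of (11) are continuous. The limit is thus an infinite run with error zero and $F(y_t)\le J_\star-\omega/4$ for all $t$. This contradicts Lemma 3.

Take $T_0=j$ and $e_0=\min\{1/j,\omega/4\}$. By (12), $F(y_{t+1})\ge J_\star-\omega/2$ for $T\le t<2T$. In the representation (10) of $y_{t+1}$, the optimal vertices therefore carry weight at least $1/2$. Their normalized combination $x_\star$ is optimal, and Lemma 1 gives $x_\star\preceq2y_{t+1}\preceq3x_t$. $\square$

Algorithm 1 has $\bar e\le T/\eta\le2^{-T}$. Enlarging $T_0$ so that $2^{-T_0}\le e_0$ proves Proposition 2.

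### C.3 DETAILS FOR PROOF OF THEOREM 1

**Bounding the Gap of the Linearized Iterates.** Put $\Delta_t=J_\star-F(y_t)\in[0,G]$. For $T\le t<2T$, inequalities (11)–(13) give
$$\Delta_t-\Delta_{t+1}\ge\frac{\|g_t\|}{4\ell}-e_t,\qquad\Delta_{t+1}\le\chi\|g_t\|+e_t.$$
With $q=1/(4\ell\chi)=1/(12\sqrt S\chi)$, it follows that $\Delta_{t+1}\le\Delta_t/(1+q)+e_t$.

**Bounding the Error of the Last Policy.** Lemma 1 gives $\Phi_{1/(2\ell)}(\theta_{2T})\ge F(y_{2T})$. By Lemma 2, any run with total error $\bar e$ satisfies
$$\mathcal E(\pi_{3T})\le G(1+q)^{-T}+G\,2^{-2^T}+\bar e\le2G\exp\Big(-\frac T{13\sqrt S\chi}\Big)+\bar e.\tag{22}$$
The last inequality uses $\log(1+q)\ge q/(1+q)$ and $\chi\ge1$. Substituting $\bar e\le2^{-T}$ proves (6). Proposition 2 then gives (7). $\square$

## D PROOF OF THEOREM 2

Let $\pi_\star$ be the optimal policy, $x_\star$ its occupancy measure and $\mathcal K$ its support. Put $\mathcal K_s=\{a:(s,a)\in\mathcal K\}$, and let $\mathcal I$ be the set of constraints active at $x_\star$. Write $\theta=\theta_{3T}$ and $\pi=\pi_{3T}$. Limits are as $T\to\infty$ and are uniform over the choices made by the algorithm.

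**Identifying the Support.** In the representation (10) of $x_\pi$, vertices other than $x_\star$ carry weight at most $\mathcal E(\pi)/\omega$. By (7), $\|\pi-\pi_\star\|=\mathcal O(\mathcal E(\pi))=o(1/T)$. Hence $\widehat{\mathcal K}=\mathcal K$ for large $T$.

**Feasibility of the Long Step.** Every solvable linear program has a strictly complementary optimal primal-dual pair (Goldman & Tucker, 1956). Apply this to the program over $X$, whose primal solution must be $x_\star$. The dual constraints are tight on $\mathcal K$. The dual variables of the flow equations therefore form the Lagrangian value function of $\pi_\star$, and the dual slacks equal $-A_{\pi_\star}(\lambda_\star)$. Thus
$$\lambda_{\star,i}>0\iff i\in\mathcal I,\qquad A_{\pi_\star}(\lambda_\star)=0\text{ on }\mathcal K,\qquad A_{\pi_\star}(\lambda_\star)<0\text{ off }\mathcal K.\tag{23}$$

Let $W$ be the space of centered arrays supported on $\mathcal K$, and let $P_W$ be the orthogonal projection onto it. An array $g$ is constant on each $\mathcal K_s$ exactly when $P_Wg=0$. Put $h_i(\pi)=x_\pi A^{c_i}_\pi$, where $A_\pi^{c_i}$ is the advantage function for the cost $c_i$. This array is continuous in $\pi$, and $h_i(\pi_\star)\in W$.

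We claim that the arrays $h_i(\pi_\star)$, $i\in\mathcal I$, span $W$. Otherwise some nonzero $u\in W$ is orthogonal to all of them. Let $z$ be the derivative at $\tau=0$ of the occupancy measure of the policy proportional to $\pi_\star e^{\tau u}$. Then $z(s,a)=x_\star(s,a)(u(s,a)+m_s)$ for some constants $m_s$. So $z$ is nonzero, is supported on $\mathcal K$, and satisfies the homogeneous flow equations. The performance difference identity gives
$$\langle c_i,z\rangle=\langle z,A^{c_i}_{\pi_\star}\rangle=\langle u,h_i(\pi_\star)\rangle=0\qquad(i\in\mathcal I).$$
Both points $x_\star\pm\tau z$ are thus feasible for small $\tau>0$, and one of them has reward at least $J_\star$. This contradicts uniqueness and proves the claim.

The linear maps $\nu\mapsto\sum_{i\in\mathcal I}\nu_iP_Wh_i(\pi)$ converge to a surjection onto $W$. For large $T$ they therefore have uniformly bounded right inverses. Also, $g_\theta(\lambda_\star)\to0$ by (23). Hence there is $\nu\to0$, supported on $\mathcal I$, with $P_Wg_\theta(\lambda_\star+\nu)=0$.

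Put $\lambda=\lambda_\star+\nu$. For large $T$ it lies in $\Lambda$, because $0<\lambda_{\star,i}\le\beta/2$ on $\mathcal I$. By (23) and continuity, $A_\pi(\lambda)<0$ off $\mathcal K$, and so $g_\theta(\lambda)<0$ there. On $\mathcal K_s$ the gradient equals a constant $p_s$, which is nonnegative because the gradient is centered. The linear program in Algorithm 2 therefore has a solution with $\kappa>0$.

**Bounding the Final Error.** Let $\theta'=\theta_{3T+1}$ and $\pi'=\pi_{\theta'}$. The long step preserves the ratios within each $\mathcal K_s$. Relative to $\mathcal K_s$, it multiplies the probability of every other action by at most $e^{-2^T}$. So for large $T$, the mass of $\pi'(\cdot|s)$ outside $\mathcal K_s$ is at most $e^{-2^T}$, and $\pi'\to\pi_\star$. The same computation with $L$ in place of $2^T$ proves the last claim of Remark 2.

Define a comparison policy by
$$\pi^\circ(a|s)=\begin{cases}\pi'(\mathcal K_s|s)\,\pi_\star(a|s),&a\in\mathcal K_s,\\ \pi'(a|s),&a\notin\mathcal K_s.\end{cases}$$
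Then $\|\pi^\circ-\pi_\star\|=\mathcal O(e^{-2^T})$, so $F(x_{\pi^\circ})\ge J_\star-\mathcal O(e^{-2^T})$.

Moreover, $\pi^\circ/\pi'\to1$ entrywise, and the state occupancies of the two policies have the same positive limits. Thus $w=x_{\pi^\circ}/x_{\pi'}-1$ satisfies $\|w\|\le1/(2\ell)$ for large $T$. By (3), for every $\lambda\in\Lambda$,
$$F(x_{\pi^\circ})\le\mathcal L(x_{\pi^\circ},\lambda)=\mathcal L(x_{\pi'},\lambda)+\langle w,g_{\theta'}(\lambda)\rangle.$$
Hence $\Phi_{1/(2\ell)}(\theta')\ge F(x_{\pi^\circ})$. Lemma 2 and $\eta\ge e^{2^T}$ now give, for large $T$,
$$\mathcal E(\pi_{4T+1})\le\mathcal O(e^{-2^T})+Te^{-2^T}+G\,2^{-2^T}\le2G\cdot2^{-2^T}.\qquad\square$$

## E PROOF OF THEOREM 3

**Bounding the Error of One Step.** Let hats denote the estimates at iteration $t$, and put
$$\xi_t=\max_{\lambda\in\Lambda}\Big\{\Big|\sum_i\lambda_i(\widehat C_i-C_i)\Big|+\|\hat g(\lambda)-g_{\theta_t}(\lambda)\|\Big\}.$$
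The argument following (11) applies to the estimated linear model. Since $\delta_t\le1$, returning to the true values and gradients changes each side of (11) by at most $\xi_t$. The step therefore has error $e_t=2\xi_t+1/(3\eta)$.

The scores in (9) are martingale differences. Each has conditional second moment $1-\|\pi_\theta(\cdot|s_j)\|^2\le1$. The horizon $\tau$ is independent of them, and $\mathbb E[\tau+1]=1/(1-\gamma)$. Both estimators in (9) thus have second moment at most $(1-\gamma)^{-3}$. By Minkowski's inequality,
$$(\mathbb E\,\xi_t^2)^{1/2}\le\frac{2B}{(1-\gamma)^{3/2}\sqrt N},\qquad(\mathbb E\,\bar e^2)^{1/2}\le\frac{12TB}{(1-\gamma)^{3/2}\sqrt N}+2^{-T}\le\frac\epsilon2.$$

**Summarizing the Conclusion.** Choose $\epsilon_0\le\min\{1,e_0^2/G\}$ small enough that $T\ge T_0$. On the event $\bar e\le e_0$, Lemma 4 and (22) give $\mathcal E(\pi_{3T})\le\epsilon/4+\bar e$. The complementary event has probability at most $\epsilon^2/(4e_0^2)$, and $\mathcal E\le G$ always holds. Therefore
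$$\mathbb E[\mathcal E(\pi_{3T})]\le\frac\epsilon4+\frac\epsilon2+\frac{G\epsilon^2}{4e_0^2}\le\epsilon.\qquad\square$$
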